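# Efficient quadratic inference for functional responses with up to $o(n)$ estimated eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic inference estimator of Guha Niyogi and Zhong for constant linear effects models with functional responses. Its basis matrices are built from $\kappa$ estimated eigenfunctions. For fixed $\kappa$ we prove $\sqrt n$-normality for any number $m\ge2$ of measurements per curve, without undersmoothing. For diverging $\kappa$ we show that the estimator is asymptotically equivalent to generalized least squares computed from the complete curves with known covariance. On a common grid with Gaussian errors, this holds for every $\kappa\to\infty$ with $\kappa=o(n)$. The eigenfunctions may be estimated from the same sample, provided they lie in a space of dimension $o(n)$ and the initial estimate is rounded. No eigenvalue spacing and no convergence rate for the eigenfunctions are needed. With independently estimated eigenfunctions, the range is $\kappa=o(n)$ for symmetric errors and $\kappa=o(\sqrt n)$ for general errors. Neither range can be enlarged. Random observation times are also treated.

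*Keywords:* Continuous updating; Functional principal component analysis; Many moment conditions; Quadratic inference; Semiparametric efficiency.

*2020 MSC:* Primary 62G20; Secondary 62R10.

## 1. Introduction

When a response is recorded along a curve, measurements on the same subject are strongly dependent, and efficient regression has to use this dependence. Generalized estimating equations (GEE; Liang and Zeger, 1986) do so through a working correlation matrix. The quadratic inference function (QIF) of Qu, Lindsay and Li (2000) replaces the inverse of that matrix by several basis matrices and combines the resulting scores optimally. Zhou and Qu (2012) selected the basis matrices from the data. Li (2011) obtained efficiency for sparse longitudinal data by smoothing the covariance.

Guha Niyogi and Zhong (2024) brought the QIF to dense functional responses by building the basis matrices from $\kappa$ estimated eigenfunctions. Their main theorems give $\sqrt n$-consistency and asymptotic normality. They assume $m\asymp n^a$ measurements per curve, a twice differentiable covariance, spaced eigenvalues and an undersmoothed bandwidth. Their conditions mention a growing $\kappa$, but they also postulate that the $p\kappa\times p\kappa$ weight matrix converges to an invertible limit. The cost of estimating a large weight matrix is therefore not analysed, and no efficiency bound is shown to be attained.

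The QIF estimator is a continuous updating estimator in the sense of Hansen, Heaton and Yaron (1996). Such estimators with a growing number $q$ of moments were studied by Donald, Imbens and Newey (2003), Newey and Windmeijer (2009), and Chang, Chen and Chen (2015). Their normality results use growth conditions of the type $q^3/n\to0$. Wang, Chan and Ye (2025) allow estimated moment functions, using cross-fitting and rate conditions on the first step. The closest work in technique is that of Boot and Ligtenberg (2023). They use sign symmetry to find the null distributions of the objective and its score when $q$ is proportional to $n$. Their results concern tests at the true parameter, with moment functions given in advance.

Efficiency in the functional model requires $\kappa\to\infty$, while eigenfunctions of high order cannot be estimated accurately. This raises the question: *how many estimated eigenfunctions can the QIF use, and does it then attain the efficiency bound?* We answer it in four steps.

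First, for fixed $\kappa$ we remove the conditions on $m$, on undersmoothing and on differentiability from the theorems of Guha Niyogi and Zhong (Theorem 1). Second, for independently estimated eigenfunctions we prove normality and oracle efficiency with diverging $\kappa$. On a common grid the range is $o(\sqrt n)$, or $o(n)$ under symmetry (Theorem 2). Third, and this is the main result, we reach the range $o(n)$ without sample splitting (Theorem 3). Fourth, we show that both ranges are sharp (Theorem 4).

Section 2 describes the model and the estimator. Section 3 states the asymptotic results, Section 4 treats sharpness, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Functional response model and estimation procedure

### 2.1. Basic model

Let
$$y_i(t)=x_i(t)^T\beta_0+e_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,$$
where $\beta_0\in\mathbb R^p$ and the $(x_i,e_i)$ are independent copies of a measurable process $(x,e)$ whose law does not depend on $n$. Subject $i$ is observed at times $T_i=(T_{i1},\dots,T_{im_i})$, under one of two designs.

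- **(G)** All subjects share a nonrandom grid of $m$ points.
- **(R)** The $T_{ij}$ are i.i.d. and independent of the curves, with a density $f$ bounded away from zero and infinity, and $m_i\ge2$.

Except in Theorem 1, we take $m_i=m$. We call the design *dense* if $m\to\infty$, at any rate, and the times are asymptotically uniform. This means weak convergence of the grid's empirical distribution to the uniform law under (G), and $f\equiv1$ under (R).

Let $R(s,t)=E\{e(s)e(t)\}$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_r$. Put $X_{ir}=\int x_i\phi_r$ and $\xi_{ir}=\int e_i\phi_r$. With sums taken over $\lambda_r>0$, define
$$\mathcal I_i=\sum_r\frac{X_{ir}X_{ir}^T}{\lambda_r},\qquad s_i^*=\sum_r\frac{X_{ir}\xi_{ir}}{\lambda_r},\qquad \mathcal I=E\,\mathcal I_1 .$$
Our benchmark is the generalized least squares estimator of an oracle who knows $R$ and sees the complete curves:
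$$\hat\beta_{\rm or}=\Big(\sum_i\mathcal I_i\Big)^{-1}\sum_i\sum_r\frac{X_{ir}}{\lambda_r}\int y_i\phi_r=\beta_0+\Big(\sum_i\mathcal I_i\Big)^{-1}\sum_i s_i^* .$$
Under conditions (A1), (A3) and (A4) below, $\sqrt n(\hat\beta_{\rm or}-\beta_0)\to_d N(0,\mathcal I^{-1})$.

### 2.2. Incorporating eigenfunctions in the QIF

For a bounded function $v$, write
$$a_i(v)=m_i^{-1}\sum_j v(T_{ij})x_i(T_{ij}),\qquad S_i(v)=m_i^{-1}\sum_j v(T_{ij})e_i(T_{ij}).$$
Take bounded functions $\hat\phi_1,\dots,\hat\phi_\kappa$, which we call the *basis*. The moment vector $g_i(\beta)$ stacks the blocks
$$g_i^{(k)}(\beta)=a_i(\hat\phi_k)\;m_i^{-1}\sum_j\hat\phi_k(T_{ij})\{y_i(T_{ij})-x_i(T_{ij})^T\beta\},\qquad k\le\kappa .$$
Thus $g_i(\beta)=g_i-D_i(\beta-\beta_0)$, where $g_i$ has blocks $a_i(\hat\phi_k)S_i(\hat\phi_k)$ and $D_i$ has blocks $a_i(\hat\phi_k)a_i(\hat\phi_k)^T$. Bars denote averages over $i$.

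The objective of Guha Niyogi and Zhong is
$$Q(\beta)=n\,\bar g(\beta)^T\hat C(\beta)^{+}\bar g(\beta),\qquad \hat C(\beta)=n^{-1}\sum_i g_i(\beta)g_i(\beta)^T,$$
where $+$ denotes the Moore–Penrose inverse. We let $\hat\beta$ be any estimator with $Q(\hat\beta)\le\inf_{\mathbb R^p}Q+1/n$.

### 2.3. Estimation of eigenfunctions

Let $\tilde\beta$ be an initial estimate, such as least squares. Let $\tilde e_i$ be the vector of residuals $\tilde e_{ij}=y_i(T_{ij})-x_i(T_{ij})^T\tilde\beta$. Put $N_i=m_i(m_i-1)$ and $K_h(u)=K(u/h)/h$. The local linear smoother $\hat R(s,t)$ of Li and Hsing (2010) is the fitted intercept $\alpha_0$ in the minimization of
$$\sum_iN_i^{-1}\sum_{j\ne l}\{\tilde e_{ij}\tilde e_{il}-\alpha_0-\alpha_1(T_{ij}-s)-\alpha_2(T_{il}-t)\}^2K_h(T_{ij}-s)K_h(T_{il}-t).\tag{1}$$
Guha Niyogi and Zhong use the leading eigenfunctions of $\hat R$ as the basis. Theorem 1 concerns this choice. The later theorems also allow other estimators of the eigenfunctions.

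## 3. Asymptotic properties

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the supremum norm. The sign $\lesssim$ means inequality up to a constant that does not depend on $n$, $m$ or the basis. Limits of random quantities are in probability unless marked $\to_d$. Each theorem uses only some of the following conditions.

- **(A1)** $E\{e(t)\mid x\}=0$ and $R$ is continuous. For some $\gamma\ge4$, the variable $U=1+\|x\|_\infty+\|e\|_\infty$ satisfies $EU^\gamma<\infty$.
- **(A2)** $K$ is a symmetric density on $[-1,1]$ of bounded variation, $h\to0$, and $n^{1-2/\gamma}h^2/\log n\to\infty$.
- **(A3)** Given $x$, the process $e$ has covariance $R$. There is a constant $K_0$ such that, almost surely, $E(\ell^4\mid x)\le K_0(E\ell^2)^2$ for all finite linear combinations $\ell$ of values of $e$. Also $E\ell^6\le K_0(E\ell^2)^3$ for all finite linear combinations $\ell$ of values of the coordinates of $x$.
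- **(A4)** The coordinates of $x$ lie almost surely in the reproducing kernel Hilbert space of $R$, and $\mathcal I$ is finite and nonsingular.
- **(A5)** For each fixed $k$ with $\lambda_k>\lambda_{k+1}$, we have $\Pr(\kappa\ge k)\to1$ and
$$\Big\|\sum_{r\le k}(\hat\phi_r\otimes\hat\phi_r-\phi_r\otimes\phi_r)\Big\|_\infty\to0 .$$
- **(A6)** $(x,e)$ has the same law as $(x,-e)$, or the same law as $(-x,e)$.
- **(A7)** $x$ and $e$ are independent. For every bounded sequence $t_n\in\mathbb R^p$, the law of $(x_i,e_i+n^{-1/2}x_i^Tt_n)_{i\le n}$ is contiguous with respect to that of $(x_i,e_i)_{i\le n}$.
- **(A8)** $E\|x(s)-x(t)\|^2+E\{e(s)-e(t)\}^2\lesssim|s-t|$. With $\omega(s,t)=\{x(s)e(t)+x(t)e(s)\}/2$, the matrices $E\{\omega(s,t)\omega(s,t)^T\}$ are uniformly positive definite.

**Remark 1.** Suppose that $e$ is centred Gaussian and independent of $x$, and that (A4) holds. Then (A6), (A7) and the part of (A3) concerning $e$ are automatic. Indeed, by the Cameron–Martin formula the log likelihood ratio in (A7) is
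$$n^{-1/2}t_n^T\sum_is_i^*-(2n)^{-1}\sum_it_n^T\mathcal I_it_n,$$
and Le Cam's first lemma applies.

When the $\phi_r$ are complete, finiteness in (A4) means $\sum_rE\|X_{1r}\|^2/\lambda_r<\infty$. Condition (C6)(b) of Guha Niyogi and Zhong implies the stronger property $\sum_rE\|X_{1r}\|^2/\lambda_r^2<\infty$. Condition (A8) is used only under design (R).

**Remark 2.** Condition (A5) allows repeated eigenvalues and asks nothing of basis functions whose index grows with $n$. If $\kappa\to\infty$, it holds for the eigenfunctions of any uniformly consistent symmetric estimator of $R$, in particular for (1) under (R) and (A2); see Lemma 5.

On an equispaced grid with continuous error paths, (1) applied to the errors is uniformly consistent when $h\to0$ and $mh\to\infty$. This is because it is a local average, with bounded total absolute weight, of the uniformly convergent function $n^{-1}\sum_ie_i\otimes e_i$. Linear interpolation on knots whose mesh tends to zero preserves (A5).

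For a basis held fixed, put
$$C_n=n^{-1}\sum_iE(g_ig_i^T),\qquad G_n=n^{-1}\sum_iED_i,\qquad J_n=G_n^TC_n^+G_n .$$
The conclusions we seek are
$$\sqrt n\,J_n^{1/2}(\hat\beta-\beta_0)\to_dN(0,I_p),\qquad Q(\beta_0)-Q(\hat\beta)\to_d\chi^2_p .\tag{2}$$

**Theorem 1.** *Assume design (R) with arbitrary $m_i\ge2$, conditions (A1) and (A2), and $\tilde\beta-\beta_0=O_P(n^{-1/2})$. Let $\kappa$ be fixed, with $\lambda_1>\dots>\lambda_{\kappa+1}$. Compute the basis by (1) from the same $n$ subjects. Evaluate $C_n$ and $J_n$ at the true eigenfunctions, and suppose that $\liminf\lambda_{\min}(C_n)>0$. Then $\hat\beta$ is $\sqrt n$-consistent and (2) holds.*

**Remark 3.** The bandwidth condition in (A2) follows from condition (C5) of Guha Niyogi and Zhong. Their conditions (C3), (C6) and (C8) and the assumption $m_i\asymp n^a$ are dropped, apart from continuity of $R$ and simplicity of the leading eigenvalues. We state three requirements that they do not: bounded variation of $K$, exogeneity with respect to the whole covariate curve, and the rate of $\tilde\beta$.

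Under a dense design with (A3) and (A4), identity (5) below gives $J_n\to\sum_{r\le\kappa}E(X_{1r}X_{1r}^T)/\lambda_r$. A fixed $\kappa$ is therefore inefficient unless $X_{1r}=0$ for all $r>\kappa$.

To let $\kappa$ grow we need two constants. Hold the basis fixed, and let $(g,D)$ belong to a new subject with covariate $x$ and times $T$. Write $\sigma^2_{x,T}(w)$, $\sigma_T^2(w)$ and $\sigma^2(w)$ for the expectation of $(w^Tg)^2$ given $(x,T)$, given $T$, and unconditionally. With $0/0=0$, define
$$L_n=\sup_w\frac{\{E\sigma_T^6(w)\}^{1/2}}{\sigma^3(w)},\qquad \rho_n=1\vee\Big\|\sup_w\frac{w^TDJ_n^{-1}D^Tw}{\sigma^2_{x,T}(w)}\Big\|_{L^3}.$$
Under (G), $L_n=1$ for every basis. To bound $L_n$ under (R), define for a finite-dimensional function space $V$
$$b(V)=1+\sup_{v\in V}\mathrm{Lip}(v)/\|v\|_\infty .$$
For linear splines with $d$ equispaced knots, $b(V)\le2d$.

**Proposition 1.** *Assume (R), (A1), (A3) and (A8). If the basis lies in $V$, then $L_n\lesssim1+b(V)^2/m$ for all $m\ge2$.*

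**Theorem 2.** *Assume (A1) and (A3), under either design. Let $\kappa$ and the basis be independent of the $n$ subjects.*

*(a) Suppose that $J_n$ is nonsingular with probability tending to one, and that*
$$L_n\rho_n\kappa^2/n\to0,\qquad\text{or}\qquad\text{(A6) holds and }\;L_n\rho_n\kappa/n\to0 .\tag{3}$$
*Then (2) holds.*

*(b) If the design is dense and (A4) and (A5) hold, then $J_n\to\mathcal I$ and $\rho_n=O_P(1)$. If (3) also holds, then $\sqrt n(\hat\beta-\hat\beta_{\rm or})\to0$.*

Since (A5) involves no rate, a vanishing fraction of the subjects suffices for estimating the basis. In the setting of (b), condition (3) becomes $\kappa=o(\sqrt n)$, or $\kappa=o(n)$ under symmetry. This is so on a common grid, and also for random times under (A8) when $m\gtrsim b(V)^2$.

The main theorem dispenses with the independent sample. Let $V_n$ be a nonrandom space of bounded functions, of dimension $d=d_n$. A *basis rule* is any measurable map that takes the observation times and the matrices $\tilde e_i\tilde e_i^T$, $i\le n$, and returns a number $\kappa\le d$ and functions $\hat\phi_1,\dots,\hat\phi_\kappa\in V_n$. One example is to compute the eigenfunctions of (1) and interpolate them on $d$ knots. The rule may choose $h$ and $\kappa$ from its input.

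**Theorem 3.** *Assume a dense design and (A1), (A3), (A4), (A6), (A7). Let $\tilde\beta$ be a $\sqrt n$-consistent estimator rounded to the lattice $cn^{-1/2}\mathbb Z^p$, for a fixed $c>0$. Compute the basis from the same $n$ subjects, by a basis rule that satisfies (A5) when applied to the true errors. Suppose that either*

*(i) the design is (G) and $d=o(n)$; or*

*(ii) the design is (R), (A8) holds, and $d^2\{1+b(V_n)^2/m\}=o(n)$.*

*Then*
$$\sqrt n(\hat\beta-\hat\beta_{\rm or})\to0,\qquad\sqrt n(\hat\beta-\beta_0)\to_dN(0,\mathcal I^{-1}),\qquad Q(\beta_0)-Q(\hat\beta)\to_d\chi_p^2 .$$

**Remark 4.** In case (i) there is no restriction on how fast $m$ diverges. If $m=o(n)$, the space $V_n$ is no restriction either, since only values on the grid enter $Q$.

The variance $\mathcal I^{-1}$ is optimal. By (5), every GEE or QIF with given basis matrices has information at most $\mathcal I$. For Gaussian errors, $\hat\beta_{\rm or}$ is the maximum likelihood estimator from complete curves with $R$ known. By Remark 1 and the convolution theorem, no regular estimator improves on it.

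**Remark 5.** Theorem 2(a) does not need (A4), and it can give rates faster than $n^{-1/2}$. Under (G), let $v_k=\operatorname{Var}S_1(\hat\phi_k)>0$. Suppose that the correlation matrix of these scores has eigenvalues in $[1/c,c]$, and that
$$J^\circ=\sum_kE\{a_1(\hat\phi_k)a_1(\hat\phi_k)^T\}/v_k$$
is nonsingular. The moment $\sum_kg^{(k)}/v_k$ has mean Jacobian $-J^\circ$ and variance at most $cJ^\circ$, so $J_n\succeq J^\circ/c$. By Cauchy–Schwarz, the supremum in $\rho_n$ is at most $c^2\sum_k\|(J^\circ)^{-1/2}a_1(\hat\phi_k)\|^2/v_k$. Hence $\rho_n\lesssim1$ by (A3).

If $x$ and $e$ are independent Brownian motions, then $J^\circ=\kappa$. For such a basis, $\hat\beta-\beta_0=O_P\{(n\kappa)^{-1/2}\}$ whenever $\kappa=o(n)$.

## 4. Sharpness of the growth conditions

Let $\zeta$ be standard normal, let $B$ be an independent Brownian bridge, and fix $0\le\theta<1$. Take $p=1$ and
$$x(t)=t,\qquad e(t)=\zeta t+(1+\theta\operatorname{sgn}\zeta)^{1/2}B(t).\tag{4}$$
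Then $R(s,t)=\min(s,t)$ and $\mathcal I=1$, and (A1), (A3) and (A4) hold. For $\theta=0$ the error is Brownian motion, so (A6) and (A7) hold as well.

Use the grid $j/m$, $j\le m$, with $\kappa=m\to\infty$. Let the basis be linearly independent on the grid, with $a_1(\hat\phi_k)\ne0$ for all $k$. An arbitrarily small perturbation gives any basis these two properties, so they are compatible with (A5).

**Theorem 4.** *In model (4), let $\hat\beta$ minimize $Q$ for any such basis, random or not.*

*(a) If $\theta=0$ and $\kappa/n\to c\in(0,1)$, then $\sqrt n(\hat\beta-\beta_0)\to_dN\{0,(1-c)^{-1}\}$.*

*(b) If $\theta>0$ and $\kappa/\sqrt n\to c\in(0,\infty)$, then $\sqrt n(\hat\beta-\beta_0)\to_dN(-c\theta\sqrt{2/\pi},\,1)$. If $\theta>0$, $\kappa/\sqrt n\to\infty$ and $\kappa=o(n)$, then $\sqrt n(\hat\beta-\beta_0)\to-\infty$.*

Thus $o(n)$ cannot be replaced by any fixed fraction of $n$ in Theorem 2 or Theorem 3(i). Without symmetry, $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$.

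The two mechanisms are classical. The factor in (a) is that of the growth curve model (Rao, 1967; see also Lemma 1 of Chaudhuri, 2026). The shift in (b) corresponds to the third-moment bias of Newey and Smith (2004).

## 5. Discussion

The QIF with estimated eigenfunctions is efficient over a much wider range of $\kappa$ than a perturbation analysis of the eigenfunctions would reach. The leading eigenfunctions have to be consistent. The remaining ones only have to avoid making the weight matrix too small, and on a common grid a dimension count ensures this.

The results have limits. Theorem 3 adds a rounding step and a space $V_n$ to the original procedure, and it needs (A6) and (A7). Without these conditions, a diverging $\kappa$ is covered by Theorem 2, which holds out some subjects. We do not claim that the range in Theorem 3(ii) is sharp. For bounded $m$ we prove normality but not efficiency.

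## Appendix A. Some preliminary results

We use four known inequalities.

**(P1)** (Oliveira, 2016.) Let $Z_i\in\mathbb R^q$ be i.i.d., with $EZ_1Z_1^T=I_q$ and $E(w^TZ_1)^4\le L$ for unit $w$. Then $\lambda_{\min}(n^{-1}\sum_iZ_iZ_i^T)\ge1-O_P(\sqrt{Lq/n})$.

**(P2)** Let $\tau_M(z)=\min(z^2,M)$. For independent $Z_i\in\mathbb R^q$, not necessarily identically distributed,
$$E\sup_w\Big|n^{-1}\sum_i\{\tau_M(w^TZ_i)-E\tau_M(w^TZ_i)\}\Big|\lesssim M\sqrt{q/n}.$$
To see this, write $\tau_M(z)=\int_0^M1(z^2>u)\,du$. The sets $\{z:(w^Tz)^2>u\}$ have VC dimension $O(q)$. Symmetrization and the Rademacher bound for VC classes then apply (Vershynin, 2018, Section 8.3).

**(P3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) If the $Z_i$ are i.i.d. and $\psi$ is 1-Lipschitz with $\psi(0)=0$, then
$$E\sup_{\|w\|\le1}\Big|n^{-1}\sum_i\psi(w^TZ_i)-E\psi(w^TZ_1)\Big|\le4(E\|Z_1\|^2/n)^{1/2}.$$

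**(P4)** Independent centred variables in a Hilbert space satisfy Rosenthal's inequality (Pinelis, 1994):
$$E\Big|\sum_jY_j\Big|^6\lesssim\Big(\sum_jE|Y_j|^2\Big)^3+\sum_jE|Y_j|^6 .$$
For a Hilbert-valued kernel $H$, i.i.d. $T_j$, and an independent copy $(T_j')$, the decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) gives
$$E\Big|\sum_{j\ne l}H(T_j,T_l)\Big|^6\lesssim E\Big|\sum_{j\ne l}H(T_j,T_l')\Big|^6 .$$

For a bounded kernel $W:[0,1]^2\to\mathbb R^p$ with $W(s,t)=W(t,s)$, put
$$g[W]=m^{-2}\sum_{j,l}W(T_j,T_l)^Tx(T_j)e(T_l).$$
Let $D[W]$ be the row vector obtained on replacing $e(T_l)$ by $x(T_l)^T$. If $w$ has blocks $w_k$, then $w^Tg=g[W]$ and $w^TD=D[W]$ for $W=\sum_kw_k\hat\phi_k\otimes\hat\phi_k$.

Under (A1), (A3) and (A4), we have $E\{e(t)s^*\mid x\}=\sum_rX_r\phi_r(t)=x(t)$ and $E(s^*s^{*T}\mid x)=\mathcal I_1$. Hence any vector $g$ of such moments satisfies
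$$E(gs^{*T}\mid x,T)=D .\tag{5}$$
It follows that $G_n^TC_n^+g$ is the $L^2$ projection of $s^*$ on the span of $g$. This and conditional Cauchy–Schwarz give
$$J_n\preceq\mathcal I,\qquad\|w^TD\|^2\le\sigma^2_{x,T}(w)\operatorname{tr}\mathcal I_1 .\tag{6}$$
Moreover $E(\operatorname{tr}\mathcal I_1)^3<\infty$. Indeed, $x$ is continuous by (A4), so (A3) extends to the $X_r$ by Riemann sums, and Minkowski's inequality applies to $\sum_r\|X_r\|^2/\lambda_r$.

Invertible linear transformations of the moment vector leave $Q$ unchanged. So does deleting a direction $w$ with $w^Tg_i=0$ and $w^TD_i=0$ for all $i$. A linear change of parameter multiplies $D_i$ on the right. We use these operations freely, and write $q$ for the resulting number of moments.

## Appendix B. Some useful lemmas

Let $\mathbf Z$ and $\mathbf D_\delta$ be the $n\times q$ matrices with rows $g_i^T$ and $(D_i\delta)^T$. Let $P_\delta$ project onto the columns of $\mathbf Z_\delta=\mathbf Z-\mathbf D_\delta$. Then
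$$Q_\delta:=Q(\beta_0+\delta)=\|P_\delta\mathbf 1\|^2 .$$
Write $P=P_0$ and $\hat C=\hat C(\beta_0)$, and put
$$\hat w=\hat C^{-1}\bar g,\qquad r_i=1-g_i^T\hat w,\qquad\tilde D=n^{-1}\sum_ir_iD_i .$$
For a random $q\times p$ matrix $A$, put $\bar s=A^T\bar g$ and $\Gamma=1+n^{-1}\sum_i\|A^TD_i\|^2$.

The first lemma needs only a lower bound on $\hat C$, and not its convergence.

**Lemma 1.** *Suppose that $\Pr\{\lambda_{\min}(\hat C)\ge1/2\}\to1$ and*
$$A^T\hat CA\to I_p,\qquad\|\hat C^{-1/2}(\bar D-\hat CA)\|\to0,\qquad n^{-2}\sum_i\|D_i\|^2\to0 .\tag{7}$$
*Suppose also that*
$$\begin{gathered}\sqrt n\,\bar s=O_P(1),\qquad\Gamma(1+Q_0)/n\to0,\qquad n^{-1}\sum_i\|D_i^T\hat w\|^2\to0,\\ \|\tilde D-\bar D\|\to0,\qquad\sqrt n(\tilde D^T\hat w-\bar s)\to0 .\end{gathered}\tag{8}$$
*Then $\sqrt n(\hat\beta-\beta_0-\bar s)\to0$, uniformly over the admissible choices of $\hat\beta$. For every $\delta=O_P(n^{-1/2})$,*
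$$Q_\delta-Q(\hat\beta)=n\|\delta-\bar s\|^2+o_P(1).$$

*Proof.* The hypotheses give $\|A\|=O_P(1)$, $A^T\bar D\to I_p$ and $A^T\tilde D\to I_p$. Put $w_\delta=\hat w-A\delta$ and
$$u_\delta=\mathbf 1-\mathbf Z_\delta w_\delta=r+\mathbf ZA\delta+\mathbf D_\delta w_\delta .$$
We have $n-Q_\delta=\|(I-P_\delta)u_\delta\|^2$, $n-Q_0=\|r\|^2$ and $\mathbf Z^Tr=0$. This yields the exact identity
$$Q_\delta-Q_0=-2n\delta^T\tilde D^Tw_\delta-\|\mathbf ZA\delta+\mathbf D_\delta w_\delta\|^2+\|P_\delta u_\delta\|^2 .$$
Let $t=\sqrt n\,\delta$ and $z=\sqrt n\,\bar s$. By (8), $\|\mathbf D_\delta w_\delta\|\le\|t\|\{o_P(1)+\Gamma^{1/2}\|\delta\|\}$. Therefore, uniformly over any set on which $\Gamma\|\delta\|^2=o_P(1)$,
$$Q_\delta-Q_0=\|t\|^2-2t^Tz+o_P(1+\|t\|^2)+\|P_\delta u_\delta\|^2 .\tag{9}$$

*The last term vanishes on the $n^{-1/2}$ scale.* Let $\delta=O_P(n^{-1/2})$. Then $\|\mathbf D_\delta\|^2\le\|\delta\|^2\sum_i\|D_i\|^2=o_P(n)$. Hence $\|\mathbf D_\delta v\|\le o_P(1)\|\mathbf Zv\|$ uniformly in $v$. With probability tending to one, $\|\mathbf Z_\delta v\|=1$ thus implies $\|\hat C^{1/2}v\|\le2n^{-1/2}$. Uniformly over such $v$,
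$$(\mathbf Z_\delta v)^T(r+\mathbf ZA\delta)=nv^T(\hat CA-\tilde D)\delta-(\mathbf D_\delta v)^T\mathbf ZA\delta=o_P(1).$$
Since also $\|\mathbf D_\delta w_\delta\|\to0$, we get $\|P_\delta u_\delta\|\to0$. In particular, $Q_{\bar s}-Q_0=-\|z\|^2+o_P(1)$.

*Localization.* Project $\mathbf 1$ on the single vector $\mathbf Z_\delta A\delta$. With probability tending to one, for all $\|\delta\|>4\|\bar s\|$,
$$Q_\delta\ge\frac{n^2(\delta^T\bar s-\delta^TA^T\bar D\delta)^2}{\|\mathbf Z_\delta A\delta\|^2}\ge\frac{n\|\delta\|^2}{32(2+\Gamma\|\delta\|^2)} .$$
Let $\hat\delta=\hat\beta-\beta_0$. Since $Q_{\hat\delta}\le Q_0+1$, the first two parts of (8) give $\Gamma\|\hat\delta\|^2\to0$.

Now apply (9) at $\hat\delta$, discard its nonnegative last term, and use $Q_{\hat\delta}\le Q_{\bar s}+1/n$. With $\hat t=\sqrt n\,\hat\delta$, this gives $\|\hat t-z\|^2=o_P(1+\|\hat t\|^2)$. Hence $\hat t-z\to0$. The second assertion follows from (9). ∎

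The next lemma uses the Rademacher representation of Boot and Ligtenberg (2023), in whose analysis of the score the same kind of cubic term appears.

**Lemma 2.** *Suppose that $g_i=\epsilon_ig_i'$, where the $\epsilon_i$ are independent Rademacher signs, independent of $\{(g_i',D_i)_{i\le n},A\}$. Assume $\Pr\{\lambda_{\min}(\hat C)\ge1/2\}\to1$, condition (7), $\Gamma q/n\to0$, and $\|n^{-1}\sum_iP_{ii}D_i\|\to0$. Then (8) holds.*

*Proof.* Let $E_\epsilon$ denote expectation over the signs; $\hat C$ does not depend on them. Put
$$P'_{ij}=g_i'^T\hat C^{-1}g_j'/n,\qquad H_{ik}=D_i^T\hat C^{-1}g_k'/n .$$
The matrix $P'$ is a projection, so $\sum_jP_{ij}'^2=P_{ii}\le1$. By (7),
$$\mathcal S:=\sum_{i,k}\|H_{ik}\|^2=n^{-1}\sum_i\|\hat C^{-1/2}D_i\|^2=o_P(n).$$
The first three parts of (8) follow from
$$E_\epsilon\,n\|\bar s\|^2=\operatorname{tr}A^T\hat CA,\qquad E_\epsilon Q_0=q,\qquad E_\epsilon\sum_i\|D_i^T\hat w\|^2=\mathcal S .$$
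Next,
$$\bar D-\tilde D=n^{-1}\sum_iP_{ii}D_i+n^{-1}\sum_{i\ne j}\epsilon_i\epsilon_jP'_{ij}D_i .$$
The last term has conditional second moment at most $2n^{-2}\sum_i\|D_i\|^2$. This proves the fourth part.

For the fifth part, let $\Delta=\bar D-\hat CA-n^{-1}\sum_iP_{ii}D_i$. Then
$$\tilde D^T\hat w-\bar s=\Delta^T\hat w-n^{-1}\sum_{i\ne j}\sum_k\epsilon_i\epsilon_j\epsilon_kP'_{ij}H_{ik},$$
and $E_\epsilon\,n\|\Delta^T\hat w\|^2=\|\hat C^{-1/2}\Delta\|^2\to0$. Split the triple sum into three groups.

- Terms with $i,j,k$ distinct have second moment at most $6\sum_{i,j,k}P_{ij}'^2\|H_{ik}\|^2\le6\mathcal S$.
- Terms with $k=i$ give $\sum_j\epsilon_j\sum_{i\ne j}P'_{ij}H_{ii}$. The second moment is at most $\mathcal S$, because $P'-\operatorname{diag}P'$ has operator norm at most one.
- Terms with $k=j$ give $\sum_i\epsilon_i\sum_{j\ne i}P'_{ij}H_{ij}$. The second moment is at most $\mathcal S$ by Cauchy–Schwarz.

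The triple sum is therefore $o_P(\sqrt n)$. ∎

**Lemma 3.** *Assume (A1) and (A3). Let $g$ consist of $q$ moments $g[W]$ with nonrandom kernels, and let $Egg^T=I_q$. Suppose that, for unit $w$,*
$$E\sigma_T^6(w)\le L^2,\qquad\|w^TD\|^2\le\iota\,\sigma^2_{x,T}(w),$$
*where $\iota$ is a function of $(x,T)$. Put $\Lambda=L(1\vee\|\iota\|_{L^3})$.*

*(a) For unit $w$, $E(w^Tg)^4\lesssim L$ and $E\|w^TD\|^2\lesssim\Lambda$. Also $E\|D\|^2\|g\|^2\lesssim\Lambda^2q^2$.*

*(b) $\lambda_{\min}(\hat C)\ge1-O_P(\sqrt{Lq/n})$.*

*(c) Each of*
$$\|\bar D-ED\|,\qquad n^{-1}\Big(\sum_i\|D_i\|^2\Big)^{1/2},\qquad\sup_\pi\Big\|n^{-1}\sum_i\pi_iD_i\Big\|$$
*has expectation $\lesssim\sqrt{\Lambda q/n}$. The supremum is over $\pi\in[0,1]^n$ with $\sum_i\pi_i\le q$.*

*Proof.* Given $T$, $\sigma^2_{x,T}(w)$ is a sum of squares of linear forms in the values of $x$. Minkowski's inequality and (A3) give $E\sigma^6_{x,T}(w)\le K_0L^2$. As $E\sigma^2_{x,T}(w)=1$,
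$$E(w^Tg)^4\le K_0E\sigma^4_{x,T}(w)\le K_0\{E\sigma^6_{x,T}(w)\}^{1/2}\lesssim L .$$
Hölder's inequality gives $E\|w^TD\|^2\lesssim\|\iota\|_{L^3}L^{2/3}$. With $w_1,\dots,w_q$ the coordinate vectors, it also gives
$$E\|D\|^2\|g\|^2\le E\Big[\iota\Big\{\sum_k\sigma^2_{x,T}(w_k)\Big\}^2\Big]\lesssim\|\iota\|_{L^3}\,q^2L^{4/3}.$$
This proves (a). Part (b) follows from (P1), and the first two bounds in (c) follow from $E\|D\|^2\lesssim\Lambda q$.

For the last bound, let $d_i$ be a given column of $D_i$. For any $M>0$,
$$\Big\|n^{-1}\sum_i\pi_id_i\Big\|\le\frac{Mq}n+\sup_{\|w\|=1}n^{-1}\sum_i(w^Td_i-M)_+ .$$
Since $(z-M)_+\le z^2/M$, part (a) and (P3) bound the expectation of the supremum by a multiple of $\Lambda/M+\sqrt{\Lambda q/n}$. Take $M=\sqrt{\Lambda n/q}$. ∎

**Lemma 4.** *Assume a dense design and (A1), (A3), (A4), (A5). There are a matrix $A$ and a variable $\varepsilon_n\to0$, both functions of the basis, such that every subject, in the sample or new, satisfies*
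$$\|A^Tg_i-s_i^*\|+\|A^TD_i-\mathcal I_i\|\le\varepsilon_nU_i^2+\eta_{ni}.$$
*Here the $\eta_{ni}$ are identically distributed over $i$, depend only on subject $i$, and satisfy $E\eta_{n1}^2\to0$.*

*Proof.* Fix $k$ with $\lambda_k>\lambda_{k+1}$. If $\kappa\ge k$, choose $A$ so that $A^Tg_i=\sum_{r\le k}g_i^{(r)}/\lambda_r$. Otherwise set $A=0$ and $\varepsilon_n=\infty$.

Summation by parts writes $\sum_{r\le k}\lambda_r^{-1}(\hat\phi_r\otimes\hat\phi_r-\phi_r\otimes\phi_r)$ as a fixed linear combination of the kernels in (A5). Replacing each $\hat\phi_r$ by $\phi_r$ therefore costs at most $\varepsilon_nU_i^2$, with $\varepsilon_n\to0$.

Since $x$ and $R$ are continuous and the design is dense, $a_i(\phi_r)\to X_{ir}$ and $S_i(\phi_r)\to\xi_{ir}$. These variables are bounded by multiples of $U_i$, so their pairwise products converge in $L^2$. What remains are the tails beyond $k$ of the series for $s_i^*$ and $\mathcal I_i$. They tend to zero in $L^2$ as $k\to\infty$, because $E(\operatorname{tr}\mathcal I_1)^2<\infty$.

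Let $k=k_n$ increase slowly enough through the indices with $\lambda_k>\lambda_{k+1}$. If $R$ has finite rank, take $k$ equal to that rank. ∎

**Lemma 5.** *Assume (R), (A1), (A2) and $\tilde\beta-\beta_0=O_P(n^{-1/2})$. Let $\hat R^0$ be the smoother (1) applied to the true errors. Then*
$$\|\hat R^0-R\|_\infty\to0,\qquad\|\hat R-\hat R^0\|_\infty=o_P(n^{-1/2}).$$
*The eigenfunctions of any symmetric $\hat R$ with $\|\hat R-R\|_\infty\to0$ satisfy the convergence in (A5).*

*Proof.* Let $K_a(u)=u^aK(u)$ for $a\le2$. Let $\zeta_i(\cdot,\cdot)$ be a function of $(x_i,e_i)$ with $|\zeta_i|\lesssim U_i^2$. Consider
$$Y_i(s,t)=\frac1{N_ih^2}\sum_{j\ne l}K_a\Big(\frac{T_{ij}-s}h\Big)K_{a'}\Big(\frac{T_{il}-t}h\Big)\zeta_i(T_{ij},T_{il}).$$
We claim that $\|\bar Y-E\bar Y\|_\infty\to0$.

Truncate at $U_i\le n^{1/\gamma}$. With probability tending to one this alters no term, and it changes the mean by $o(1)$ uniformly. After truncation, $|Y_i|\lesssim n^{2/\gamma}h^{-2}$, and $EY_i^2\lesssim h^{-2}$ by Jensen's inequality. At each point, Bernstein's inequality bounds the probability of a deviation $\varepsilon\le1$ by $2\exp(-c\varepsilon^2n^{1-2/\gamma}h^2)$. By (A2), this controls a grid of mesh $1/n$.

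As $s$ ranges over a grid cell, the oscillation of $K_a\{(u-s)/h\}$ is dominated by a bounded function of $u$ with integral $O(1/n)$, by bounded variation. The resulting envelope averages have mean $O\{(nh^2)^{-1}\}$ and obey the same Bernstein bound. This proves the claim.

Take $\zeta_i=1$. The $3\times3$ design matrix of (1), divided by $n$ and with regressors scaled by $h$, is then uniformly close to its mean. That mean is uniformly positive definite, since $f$ is bounded below and at least one quadrant of the kernel's support lies in $[0,1]^2$. Hence the inverse design matrix is uniformly bounded on an event $\Omega_n$ that depends only on the times, with $\Pr(\Omega_n)\to1$.

The smoother reproduces constants. The claim with $\zeta_i=e_i\otimes e_i$ and continuity of $R$ therefore give $\|\hat R^0-R\|_\infty\to0$. The difference $\hat R-\hat R^0$ has a term linear in $\tilde\beta-\beta_0$ and a quadratic term. The coefficient of the first smooths the mean-zero field $x(s)e(t)+x(t)e(s)$, so it is uniformly $o_P(1)$. The coefficient of the second is uniformly $O_P(1)$. This proves the second bound.

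Finally, if $\lambda_k>\lambda_{k+1}$, the operator $\hat F=\sum_{r\le k}\hat\lambda_r^{-2}\hat\phi_r\otimes\hat\phi_r$ converges in operator norm to its population version, by continuous functional calculus. The last assertion follows from
$$\sum_{r\le k}\hat\phi_r(s)\hat\phi_r(t)=\langle\hat R(s,\cdot),\hat F\hat R(t,\cdot)\rangle .\qquad∎$$

## Appendix C. Proof of Theorem 1

For a kernel $F$ and $s,t\in[0,1]$, put
$$\psi_i(F)=a_i\{F(\cdot,s)\}S_i\{F(\cdot,t)\},\qquad\nu_F(s,t)=n^{-1/2}\sum_i\psi_i(F).$$
The eigenvalue equation gives
$$\sqrt n\,\bar g^{(k)}=\hat\lambda_k^{-2}\iint\nu_{\hat R}(s,t)\,\hat\phi_k(s)\hat\phi_k(t)\,ds\,dt .\tag{10}$$
The same identity holds with $R,\lambda_k,\phi_k$ for the moments $g_i^\circ$ built from the true eigenfunctions. Also $\iint\|\nu_R\|=O_P(1)$.

We show that $\iint\|\nu_{\hat R}-\nu_R\|\to0$. The argument uses leave-one-out stability, in the spirit of Chen, Syrgkanis and Austern (2022). By Lemma 5, we may replace $\hat R$ by $\hat R^0$.

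On $\Omega_n$ we have $\hat R^0=n^{-1}\sum_kF_k$. Here $F_k$ depends only on the times and on $e_k$, and
$$|F_k(u,s)|\lesssim U_k^2N_k^{-1}\sum_{j\ne l}K_h(T_{kj}-u)K_h(T_{kl}-s).\tag{11}$$
Set $F_k=0$ off $\Omega_n$. Let $R'$ be $n^{-1}\sum_kF_k$ clipped to $[-M,M]$, with $M=\|R\|_\infty+1$. Then $R'=\hat R^0$ with probability tending to one. Define $R'_{(i)}$ and $R'_{(ik)}$ in the same way, omitting the indicated terms from the sum. For kernels bounded by $M$,
$$\|\psi_i(F)-\psi_i(F')\|\le MU_i^2\,m_i^{-1}\sum_j\{|F-F'|(T_{ij},s)+|F-F'|(T_{ij},t)\}.\tag{12}$$
All the bounds below are uniform in $(s,t)$.

Bounding the first kernel factor in (11) by a multiple of $1/h$ gives $E\|\psi_i(R')-\psi_i(R'_{(i)})\|\lesssim(nh)^{-1}$. These differences contribute $O\{(\sqrt nh)^{-1}\}=o(1)$ to $\nu_{R'}$ in $L^1$.

Put $Y_i=\psi_i(R'_{(i)})-\psi_i(R)$ and $Y_{ik}=\psi_i(R'_{(ik)})-\psi_i(R)$. Both have mean zero given the times and all curves other than the $i$th, and $Y_{ik}$ does not involve curve $k$. Thus, for $i\ne k$,
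$$EY_i^TY_k=E(Y_i-Y_{ik})^T(Y_k-Y_{ki}).$$
By (11), (12) and Jensen's inequality, $E\|Y_i-Y_{ik}\|^2\lesssim(EU^4)^2(nh)^{-2}$.

Since $U_i$ is independent of $R'_{(i)}$, we have $E\|Y_i\|^2\lesssim E\|R'_{(i)}-R\|_\infty^2$. This tends to zero uniformly in $i$, because the norm is bounded and is at most $\|R'-R\|_\infty+O\{U_i^2/(nh^2)\}$. Therefore
$$E\Big\|n^{-1/2}\sum_iY_i\Big\|^2\le o(1)+O\{(nh^2)^{-1}\}\to0 .$$
Integrating over $(s,t)$ proves $\iint\|\nu_{\hat R}-\nu_R\|\to0$.

By Lemma 5, $\hat\lambda_k\to\lambda_k$, and $\hat\phi_k\otimes\hat\phi_k\to\phi_k\otimes\phi_k$ uniformly. So (10) gives $\sqrt n(\bar g-\bar g^\circ)\to0$. Also, $g_i$ and $D_i$ differ from their counterparts with the true eigenfunctions by at most $o_P(1)U_i^2$. The weak law for uniformly integrable arrays gives $\hat C-C_n\to0$ and $\bar D-G_n\to0$.

We next check that $J_n$ is bounded below. Let $G_n^{(1)}$ be the first block of $G_n$. For unit $u\in\mathbb R^p$ and any $M'$,
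$$\lambda_{\min}(C_n)\le n^{-1}\sum_iE\{u^Ta_i(\phi_1)\}^2S_i(\phi_1)^2\lesssim M'^2\,u^TG_n^{(1)}u+E\{U^41(U>M')\}.$$
Taking $M'$ large shows that $G_n^{(1)}$ is uniformly positive definite. Hence $C_n$ and $J_n$ have eigenvalues bounded away from zero and infinity.

Normalize so that $C_n=I_q$ and $J_n=I_p$, and take $A=G_n$. As $q$ is fixed, $\hat w$ and $\tilde D-\bar D$ are $O_P(n^{-1/2})$. Also $\tilde D^T\hat w-\bar s=(\tilde D-\hat CA)^T\hat w$. So (7) and (8) hold. Lemma 1 and the Lindeberg theorem for $\sqrt n\,G_n^T\bar g^\circ$ give (2). ∎

## Appendix D. Proof of Proposition 1

Write $b=b(V)$. We prove the bound for every $g[W]$ with $W$ symmetric and with coordinates in $V\otimes V$; this stronger form is used in Appendix F. Normalize $\|W\|_\infty=1$.

Regard functions of $(x,e)$ as elements of the Hilbert space $L^2$, with norm $|\cdot|$. Then $\sigma_T=|g[W]|$. Let $\|\cdot\|_2$ denote the $L^2$ norm in the time variables, with respect to $f$. Put $\Theta=W^T\omega$ and
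$$H(s,t)=\Big(1-\frac1m\Big)\Theta(s,t)+\frac{\Theta(s,s)+\Theta(t,t)}{2m}.$$
Then $g[W]$ is the U-statistic with kernel $H$. Its Hoeffding decomposition is
$$g[W]=H_0+\frac2m\sum_jH_1(T_j)+\frac1{m(m-1)}\sum_{j\ne l}H_2(T_j,T_l),$$
and
$$\sigma^2=|H_0|^2+\frac{4\|H_1\|_2^2}m+\frac{2\|H_2\|_2^2}{m(m-1)} .$$

*A lower bound on $\sigma$.* Since $H(s,s)=\Theta(s,s)$, we have $\|H\|_\infty\le\|\Theta\|_\infty\le3\|H\|_\infty$. So $\|H\|_\infty\asymp1$ by (A8). By (A3) and (A8), moving one argument by $\Delta$ changes $H$, and hence $H_1$, by $O(b\Delta+\sqrt\Delta)$. Thus $|H|\gtrsim1$ on a square with side of order $1/b$, and
$$\sigma\ge\|H\|_2/m\gtrsim1/(bm).\tag{13}$$

*The linear term.* On an interval of length $c/b^2$, with $c$ small, $H_1$ varies by at most $1/(2b)$. If $\|H_1\|_\infty\ge1/b$, then $|H_1|\ge\|H_1\|_\infty/2$ on such an interval. In either case $\|H_1\|_\infty\lesssim1/b+b\|H_1\|_2$. With (13), this gives $\|H_1\|_\infty/m\lesssim\sigma(1+b/\sqrt m)$. By (P4), the sixth moment of the linear term is at most a multiple of
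$$\sigma^6+\sigma^2(\|H_1\|_\infty/m)^4\lesssim\sigma^6(1+b^2/m)^2 .$$

*The degenerate term.* Let $F(t)=\sum_{j\ge2}H_2(T_j,t)$. Decouple, and apply Rosenthal's inequality conditionally on $(T_j)$. This gives
$$E\Big|\sum_{j\ne l}H_2(T_j,T_l)\Big|^6\lesssim m^3E\|F\|_2^6+m\int E|F(t)|^6f(t)\,dt .$$
As $\|H_2\|_\infty\lesssim1$, two more applications of Rosenthal's inequality give
$$E\|F\|_2^6\lesssim m^3\|H_2\|_2^6+m\|H_2\|_2^2,\qquad\int E|F|^6f\lesssim m^3\|H_2\|_2^2 .$$
The sixth moment of the degenerate term is thus at most a multiple of $\sigma^6+\sigma^2m^{-6}$. By (13), this is $\lesssim\sigma^6(1+b^4/m^2)$.

Since $|H_0|\le\sigma$, we conclude that $E\sigma_T^6\lesssim\sigma^6(1+b^2/m)^2$. ∎

## Appendix E. Proof of Theorem 2

By conditioning and passing to subsequences, we may take the basis to be nonrandom.

**(a)** Since $\rho_n<\infty$, a null direction $w$ of $C_n$ has $w^Tg=0$ and $w^TD=0$ almost surely. We may therefore normalize so that $C_n=I_q$ and $J_n=I_p$. Lemma 3 applies with $\Lambda=L_n\rho_n$.

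Take $A=G_n$, so that $A^TA=I_p$. By Lemma 3(a), $\Gamma=O_P(\Lambda)$ and
$$E\|\hat CA-A\|^2\le n^{-1}E\|g\|^2\|A^Tg\|^2\lesssim\Lambda q/n .$$
With Lemma 3(c), this gives $\|\bar D-\hat CA\|=O_P(\sqrt{\Lambda q/n})$. Under either alternative in (3), Lemma 3 now yields (7) and the lower bound on $\hat C$.

Under the second alternative, multiply each $e_i$, or each $x_i$, by an independent sign. By (A6) this preserves the law of the sample. It multiplies $g_i$ by that sign and leaves $D_i$ unchanged. Lemma 3(c) with $\pi_i=P_{ii}$, and then Lemma 2, give (8).

Under the first alternative, $E\|\bar g\|^2=q/n$ gives $\|\hat w\|^2=O_P(q/n)$ and $Q_0=O_P(q)$. Hence $\Gamma(1+Q_0)/n\to0$ and
$$n^{-1}\sum_i\|D_i^T\hat w\|^2=O_P(\Lambda q^2/n)\to0 .$$
Since $E(D\otimes g)=0$, Lemma 3(a) gives
$$\|\tilde D-\bar D\|\le\Big\|n^{-1}\sum_iD_i\otimes g_i\Big\|\,\|\hat w\|=O_P(\Lambda q^{3/2}/n).$$
Consequently,
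$$\sqrt n\,\|\tilde D^T\hat w-\bar s\|\le\sqrt n\,\|\tilde D-\hat CA\|\,\|\hat w\|=O_P\big(\sqrt{\Lambda q^2/n}+\Lambda q^2/n\big)\to0 .$$
As $E\,n\|\bar s\|^2=p$, condition (8) holds in this case too.

Finally, $E\|A^Tg\|^4/n\lesssim L_n/n\to0$. By Lyapunov's theorem, $\sqrt n\,\bar s\to_dN(0,I_p)$, and Lemma 1 gives (2).

**(b)** Return to the original coordinates. By (5), $s_i=G_n^TC_n^+g_i$ is the projection of $s_i^*$ on the span of the moments. By Lemma 4, $E\|s_1-s_1^*\|^2\to0$. Hence $J_n=Es_1s_1^T\to\mathcal I$, and (6) gives $\rho_n=O(1)$. Under (3), the proof of (a) shows that
$$\sqrt n(\hat\beta-\beta_0)=J_n^{-1}n^{-1/2}\sum_is_i+o_P(1)=\mathcal I^{-1}n^{-1/2}\sum_is_i^*+o_P(1).$$
The right side equals $\sqrt n(\hat\beta_{\rm or}-\beta_0)+o_P(1)$. ∎

## Appendix F. Proof of Theorem 3

Replace $x$ by $\mathcal I^{-1/2}x$, so that $\mathcal I=I_p$. In Steps 1 and 2 we take $\tilde\beta=\beta_0$, so that the rule is applied to the true errors.

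Let $g^+$ be a nonrandom vector of moments spanning all $g[W]$ with $W$ symmetric and with coordinates in $V_n\otimes V_n$. Let $D^+$ be the corresponding matrix. By (6), null directions of the covariance of $g^+$ can be deleted. We may thus take $Eg^+g^{+T}=I_{q^+}$, with $q^+\le pd^2$. After normalization, the moments actually used are
$$g_i=O^Tg_i^+,\qquad D_i=O^TD_i^+,\qquad O^TO=I_q,\quad q\le pd,$$
where $O$ is a function of the basis. In particular $C_n=I_q$, and (6) gives $\|G_n\|^2\le p$.

**Step 1: the estimated basis does not overfit.** We show that
$$\lambda_{\min}(\hat C)\ge1-o_P(1),\qquad\|\bar D-G_n\|+n^{-2}\sum_i\|D_i\|^2+\Big\|n^{-1}\sum_iP_{ii}D_i\Big\|\to0 .\tag{14}$$

In case (ii), apply Lemma 3 to $g^+$ with $\iota=\operatorname{tr}\mathcal I_1$. Appendix D gives $\Lambda\lesssim1+b(V_n)^2/m$, so $\Lambda q^+/n\to0$. The bounds in Lemma 3(b) and (c) are preserved under multiplication by $O^T$, whatever its dependence on the data. This proves (14).

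In case (i), $q^+$ may greatly exceed $n$, and we argue differently. Condition on $\mathcal E=\sigma(e_1,\dots,e_n)$. This fixes the basis and, by (A7), leaves the $x_i$ i.i.d. with their original law. The $D_i$ involve only the $x_i$ and the basis. Hence Lemma 3(c), with $\Lambda\lesssim1$, gives the second part of (14).

For the first part we truncate and use a VC bound, as in Koltchinskii and Mendelson (2015). We apply it twice, to the covariates and then to the errors. Note that $w^Tg_i=S_i(v_{w,x_i})$, where $v_{w,x}\in V_n$ is determined by $w$, the covariate curve $x$ and the basis.

Given $\mathcal E$, the $g_i$ are independent. By (P2), uniformly in $w$,
$$w^T\hat Cw\ge n^{-1}\sum_i\tau_M(w^Tg_i)\ge\int n^{-1}\sum_i\tau_M\{S_i(v_{w,x})\}\,\mu_x(dx)-O_P(M\sqrt{d/n}),$$
where $\mu_x$ is the law of $x$.

The maps $v\mapsto S_i(v)$ are i.i.d. linear forms on the nonrandom $d$-dimensional space $V_n$. By (P2) again, $n^{-1}\sum_i\tau_M\{S_i(v)\}$ is within $O_P(M\sqrt{d/n})$ of its mean, uniformly in $v\in V_n$.

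Since $x$ and $e$ are independent, integrating that mean at $v=v_{w,x}$ against $\mu_x$ gives the expectation of $\tau_M(w^Tg)$ for a new subject. For unit $w$, this expectation is at least $1-O(1/M)$, by Lemma 3(a) and $\tau_M(z)\ge z^2-z^4/M$. Thus
$$\lambda_{\min}(\hat C)\ge1-O(1/M)-O_P(M\sqrt{d/n}).$$
Letting $n\to\infty$ and then $M\to\infty$ proves (14).

**Step 2: efficiency when the true errors are used.** Take $A$ from Lemma 4, expressed in the present coordinates, and put $s_i=A^Tg_i$. That lemma and the law of large numbers give
$$n^{-1}\sum_i\|s_i-s_i^*\|^2\to0,\qquad A^T\hat CA\to I_p,\qquad A^T\bar D\to I_p,\qquad\Gamma=O_P(1).$$
By (14) and $\|G_n\|^2\le p$, we have $\operatorname{tr}\bar D^T\hat C^{-1}\bar D\le p+o_P(1)$. Therefore
$$\|\hat C^{-1/2}(\bar D-\hat CA)\|^2=\operatorname{tr}\bar D^T\hat C^{-1}\bar D-2\operatorname{tr}A^T\bar D+\operatorname{tr}A^T\hat CA\le o_P(1),$$
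and (7) holds.

Multiply each $e_i$, or each $x_i$, by an independent sign, as (A6) allows. The basis is unchanged, because the rule sees only the times and the products of errors within each subject. The use of weights that are even in the errors goes back to Kakwani (1967). The matrices $A$ and $D_i$ are also unchanged, while $g_i$ and $s_i^*$ are multiplied by the $i$th sign. Hence Lemma 2, and then Lemma 1, apply. Moreover,
$$E_\epsilon\Big\|n^{-1/2}\sum_i(s_i-s_i^*)\Big\|^2=n^{-1}\sum_i\|s_i-s_i^*\|^2\to0 .$$
It follows that, for every bounded sequence $t_n$ and with $\beta_n'=\tilde\beta+t_n/\sqrt n$,
$$\sqrt n\,\sup\|\hat\beta-\hat\beta_{\rm or}\|\to0,\qquad Q(\beta_n')-\inf Q-n\|\beta_n'-\hat\beta_{\rm or}\|^2\to0 .\tag{15}$$
The supremum is over the admissible choices of $\hat\beta$.

**Step 3: the initial estimate.** We use Le Cam's discretization argument, as in Bickel (1982). Suppose first that $\tilde\beta=\beta_0-t_n/\sqrt n$ is nonrandom, with $t_n$ bounded.

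The quantities in (15) are functions of the times, the covariates and the residual curves $y_i-x_i^T\tilde\beta$ alone. Step 2 shows that they tend to zero when these residual curves are $e_i$. They are now $e_i+n^{-1/2}x_i^Tt_n$. By (A7), statement (15) remains true, and now $\beta_n'=\beta_0$.

With probability arbitrarily close to one, the rounded estimator lies within $M/\sqrt n$ of $\beta_0$, for $M$ large. This ball contains a bounded number of lattice points. A union bound therefore gives (15), with $\beta_n'=\beta_0$, for the rounded estimator. The theorem follows from $\sqrt n(\hat\beta_{\rm or}-\beta_0)\to_dN(0,I_p)$. ∎

## Appendix G. Proof of Theorem 4

The assumptions on the basis make $g_i(\beta)$ an invertible linear transform of the vector of $m$ residuals, with the same transform for all $i$. Put $k=m-1$ and $\delta=\beta-\beta_0$. A further transformation gives the moments $y_i(1)-\beta=\zeta_i-\delta$ and $y_i(j/m)-(j/m)y_i(1)$, $j\le k$. After whitening, the latter form the vector
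$$z_i=(1+\theta\operatorname{sgn}\zeta_i)^{1/2}z_i^0,$$
where $z_i^0\sim N(0,I_k)$ is independent of $\zeta_i$.

Let $\Pi$ project onto the columns of the $n\times k$ matrix with rows $z_i^T$. Put $\Pi^\perp=I-\Pi$ and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)^T$. Then
$$Q(\beta_0+\delta)=\mathbf 1^T\Pi\mathbf 1+\frac{\{\mathbf 1^T\Pi^\perp(\boldsymbol\zeta-\delta\mathbf 1)\}^2}{\|\Pi^\perp(\boldsymbol\zeta-\delta\mathbf 1)\|^2},\qquad\text{so}\qquad\hat\beta-\beta_0=\frac{\mathbf 1^T\Pi^\perp\boldsymbol\zeta}{\mathbf 1^T\Pi^\perp\mathbf 1}.$$

**(a)** Here $\Pi$ is independent of $\boldsymbol\zeta$. Given $\Pi$, the error $\hat\beta-\beta_0$ is centred normal with variance $1/(\mathbf 1^T\Pi^\perp\mathbf 1)$. By rotation invariance, $\mathbf 1^T\Pi^\perp\mathbf 1/n$ has the $\mathrm{Beta}\{(n-k)/2,k/2\}$ distribution. It therefore tends to $1-c$.

**(b)** The $z_i$ are isotropic and uniformly sub-Gaussian, and $k=o(n)$. Hence $n^{-1}\sum_iz_iz_i^T-I_k\to0$ in operator norm (Vershynin, 2018, Theorem 4.6.1). Uniformly in $i$, this gives $\Pi_{ii}=\{1+o_P(1)\}\|z_i\|^2/n$. By Chebyshev's inequality,
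$$k^{-1}\sum_i\Pi_{ii}\zeta_i\to E\{\zeta(1+\theta\operatorname{sgn}\zeta)\}=\theta\sqrt{2/\pi}.$$

Given $\boldsymbol\zeta$, the $z_i$ are symmetric. Averaging over their signs gives $\mathbf 1^T\Pi\mathbf 1=O_P(k)$. It also shows that $\sum_{i\ne j}\Pi_{ij}\zeta_j$ has conditional mean zero and conditional variance at most $2\sum_i\Pi_{ii}\zeta_i^2=O_P(k)$. Therefore
$$\sqrt n(\hat\beta-\beta_0)=\sqrt n\,\bar\zeta-\frac k{\sqrt n}\{\theta\sqrt{2/\pi}+o_P(1)\}+o_P(1).$$
Both assertions follow. ∎
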